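# A Global Observer for Uniformly Observable Inertial Navigation with Optimal Error Rates under Aiding Noise of Any Size and Small IMU Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial navigation can be embedded in a linear time-varying system by moving GPS and bearing measurements into the output matrix. This gives global convergence for exact data, but it also moves the measurement noise into the model. We show on an example that the resulting Kalman filter has a position error floor, even with perfect inertial sensors, for every process covariance and every constant isotropic bearing weight. We then construct a linear observer without this defect for eight sensing modalities. Its correction pairs measurements taken at different times through instruments computed from the inertial data.

The motion is assumed bounded and uniformly observable. The inertial sensors are bias-free, with white noise of small intensity $\varepsilon$. The aiding noise is centred, with finite-range dependence, an unknown law, and variance at most $\sigma^2$, which need not be small. From any initial estimate, the mean-square error decays exponentially to a residual level. For small $\varepsilon/\sigma$, this level is of order $\sigma^{5/3}\varepsilon^{1/3}$ in position and $\sigma\varepsilon$ in velocity and attitude. A lower bound near every admissible motion shows that no estimator improves these orders.

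## I. Introduction

An inertial navigation system integrates the readings of an Inertial Measurement Unit (IMU) and limits its drift with aiding sensors such as GPS receivers, cameras and airspeed probes. Its estimator should converge from any initial guess. It should also use the IMU to average the aiding noise, so that a better IMU gives a better estimate.

These two properties have mostly been studied separately. The stochastic guarantees for extended Kalman filters are small-noise results [2], [3], and the stability guarantee of the invariant filter is local [4]. Observers based on Linear Time-Varying (LTV) models converge globally or almost globally for exact data [5]–[7]. A linearized filter placed after such an observer inherits its stability [8], but this does not show that its accuracy is optimal.

Benahmed, Hamel and Berkane [1] brought eight sensing modalities into one LTV model of dimension 15. They do so by letting GPS and bearing measurements enter the output matrix. They note that this changes the noise, and suggest adjusting the output covariance. However, noise in an output matrix causes bias, as is well known in bearings-only tracking [9]. Existing remedies subtract a term computed from the noise variance [10], or use instrumental variables computed from the current estimate [10], [11]. Consistent pose estimators are also available for a single image with identically distributed noise [12]. We know of no result for the model of [1] that combines global convergence with optimal error rates when the aiding noise is not small.

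This paper proves such a result for accurate, bias-free IMUs, under the sampled form of the observability hypothesis of [1]. The main observation is that the IMU supplies its own instruments. For all eight modalities, the noise-free output error lies, up to positive weights, in the span of 150 signals computed from IMU increments and known sensor data. These signals depend on neither the estimate nor the aiding noise, and projecting onto them preserves observability. The resulting observer is linear in its state. We prove a global mean-square bound (Theorem 1) and matching lower bounds for position, velocity, attitude and tilt (Theorem 2).

The embedding and its Kronecker structure come from [1]. We also use the deletion of diagonal terms from jackknife instrumental variables [13], the gain matrix of [14], IMU preintegration [15], and Le Cam's two-point method [16].

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $G^\dagger$ for the pseudoinverse, and $\preceq$ for the order on symmetric matrices. The coordinate vectors of $\mathbb R^3$ are $\mathbf e_1,\mathbf e_2,\mathbf e_3$. We set $[u]_\times y=u\times y$ and, for a unit vector $u$, $\Pi_u=I_3-uu^\top$. The matrix $J\in\mathbb R^{16\times15}$ appends a zero to a vector.

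The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the parameters $|g|,\beta,\delta,\mu,\ell,\bar\sigma$ introduced below.

## III. Problem Formulation

The position $p$, velocity $v$ and attitude $R\in\mathrm{SO}(3)$ satisfy
$$\dot p=v,\qquad \dot v=g+Ra,\qquad \dot R=R[\omega]_\times, \tag{1}$$
where $g=|g|\mathbf e_3\ne0$ and $\omega,a$ are continuous. Following [1], let
$$p^{\mathcal B}=R^\top p,\quad v^{\mathcal B}=R^\top v,\quad Z=[z_1\ z_2\ z_3]=R^\top,$$
and set $x=(p^{\mathcal B},v^{\mathcal B},z_1,z_2,z_3)\in\mathbb R^{15}$ and $\xi=(x,1)$.

For $t=s+\tau$, define the IMU increments
$$\Delta R=R(s)^\top R(t),\qquad \Delta v=\int_s^t\Delta R\,a,\qquad \Delta p=\int_s^t\Delta v .$$
They depend only on $\omega$ and $a$. Then $\xi(t)=\Phi(t,s)\xi(s)$, where the matrix $\Phi$ fixes the last coordinate and acts by
$$\begin{aligned}p^{\mathcal B}&\mapsto\Delta R^\top\big(p^{\mathcal B}+\tau v^{\mathcal B}+\tfrac12\tau^2Zg+\Delta p\,\xi_{16}\big),\\ v^{\mathcal B}&\mapsto\Delta R^\top\big(v^{\mathcal B}+\tau Zg+\Delta v\,\xi_{16}\big),\qquad Z\mapsto\Delta R^\top Z .\end{aligned}\tag{2}$$
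In particular $\Phi J=J\phi$, with $\phi=e^{\bar A\tau}\otimes\Delta R^\top$. The only nonzero entries of $\bar A\in\mathbb R^{5\times5}$ are $\bar A_{12}=1$ and $\bar A_{25}=|g|$.

The IMU delivers $\omega\,dt+\varepsilon\,dW_1$ and $a\,dt+\varepsilon\,dW_2$, where $W=(W_1,W_2)$ is a standard Brownian motion in $\mathbb R^6$. Integrating these signals in the Stratonovich sense gives $\Delta\hat R\in\mathrm{SO}(3)$, $\Delta\hat v$ and $\Delta\hat p$. Substitution in (2) gives $\hat\Phi$ and $\hat\phi$.

Aiding measurements arrive at integer times, according to a known deterministic schedule. The sensors and landmarks may change from one instant to the next. The noise-free values $m^\circ$ are those of the eight modalities of [1]:

- **Explicit measurements**, $m^\circ=H\xi$ with $H$ known. These are vectors $R^\top r$, landmarks $R^\top(p_i-p)$, body velocity $R^\top v$, Pitot readings $d^\top R^\top v$, and scalar attitude readings $d^\top R^\top r$.
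- **Bearings**, $m^\circ=H\xi/|H\xi|$, where $H\xi=R^\top(p_i-p)$.
- **GPS position** $m^\circ=p+Rb$ and **GPS velocity** $m^\circ=v$.

The vectors $r,d,b,p_i$ are known. Each measured value $m$ defines a residual matrix $\hat C$, affine in $m$, as in Table I. We stack the matrices of instant $k$ into $\hat C_k$, and write $C_k^\circ$ for its value at $m=m^\circ$.

**Table I.** Residuals and instruments.

| Measurement | $\hat C\xi$ | Instrument $\hat\Psi$ | Columns |
|---|---|---|---|
| Explicit | $H\xi-m\,\xi_{16}$ | $H\hat\Phi J$ | 1–15 |
| Bearing | $m\times H\xi$ | $(h_i\times h_j)_{i<j}$, where $h_1,\dots,h_{16}$ are the columns of $H\hat\Phi$ | 16–135 |
| GPS position | $Zm-p^{\mathcal B}-b\,\xi_{16}$ | $(1,\tau,(\Delta\hat p+\Delta\hat Rb)^\top)\otimes\Delta\hat R^\top$ | 136–150 |
| GPS velocity | $Zm-v^{\mathcal B}$ | $(0,1,\Delta\hat v^\top)\otimes\Delta\hat R^\top$ | 136–150 |

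**Assumption 1 (Motion).** The motion is deterministic, and there are $\beta\ge1$, $\mu>0$ and an integer $\delta\ge1$ with the following properties. There are at most $\beta$ measurements per instant. The vectors $p,v,r,d,b,p_i$ have norm at most $\beta$. Bearings are taken at distance at least $1/\beta$. For all integers $s\ge0$ and all $e\in\mathbb R^{15}$,
$$\sum_{k=s}^{s+\delta-1}|C_k^\circ J\phi(k,s)e|^2\ge\mu|e|^2. \tag{3}$$

We denote this class of motions by $\mathcal M(\beta,\delta,\mu)$. Since $|u\times y|=|\Pi_uy|$ for unit $u$, (3) is the uniform observability hypothesis of [1], with a sum in place of the integral.

**Assumption 2 (Aiding noise).** Each measurement has the form
$$m=\kappa m^\circ+\nu,\qquad \mathbb E\nu=0,\qquad \mathbb E|\nu|^2\le\sigma^2\le\bar\sigma^2 .$$
For a bearing, $\kappa\in[1/\beta,\beta]$ is an unknown deterministic number. Otherwise $\kappa=1$. The noises are independent of $W$. For some integer $\ell\ge0$ and every $k$, the noises up to time $k$ are independent of those after time $k+\ell$.

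The bound $\bar\sigma$ is arbitrary, and both $\kappa$ and the law of $\nu$ may vary between measurements. The factor $\kappa$ accommodates pinhole coordinates with centred pixel noise. It also accommodates unit bearings with rotationally symmetric noise and mean cosine at least $1/\beta$. For suitable $\beta$, this includes uniformly distributed outliers at any fixed rate below one.

With $C_k=\mathbb E\hat C_k$, Table I gives
$$C_k\,\xi(k)=0. \tag{4}$$

## IV. Main Results

### A. Proposed Observer Architecture

The observer has a preprocessing stage, a linear update and an attitude reconstruction.

Divide time into blocks of length $n=n_0\delta+\ell$, where $n_0$ is an integer chosen below. Block $j$ starts at $s=jn$ and uses the instants $s\le k<s+n_0\delta$. For each measurement, form the instrument of Table I from the increments over $[s,k]$. Place it in the indicated columns of a matrix with 150 columns, the others being zero, and stack the matrices of instant $k$ into $\hat\Psi_k$. With all sums taken over the instants used in the block, define
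$$\hat D_k=\hat C_k\hat\Phi(k,s),\qquad \mathcal P_{kl}=\hat\Psi_k\Big(\sum_i\hat\Psi_i^\top\hat\Psi_i\Big)^{\dagger}\hat\Psi_l^\top,$$
$$S_j=\sum_{|k-l|>\ell}(\hat D_kJ)^\top\mathcal P_{kl}\hat D_l\in\mathbb R^{15\times16}. \tag{5}$$
The matrix $\mathcal P=(\mathcal P_{kl})$ is the orthogonal projector onto the span of the instruments. The two instants in each term of (5) have independent noises.

Starting from any $\hat\xi_0=(\hat x_0,1)$, set
$$\begin{aligned}\hat\xi(t)&=\hat\Phi(t,jn)\hat\xi_j,\qquad jn\le t<(j+1)n,\\ \hat\xi_{j+1}&=\hat\Phi((j+1)n,jn)\big(\hat\xi_j-JKS_j\hat\xi_j\big).\end{aligned}\tag{6}$$

The gain $K=\bar K\otimes I_3$ is constant and has one parameter $\lambda>0$. The $5\times5$ matrix $\bar K$ is block diagonal. On the *heading block* $(z_1,z_2)$ it equals $\lambda^3I_2$. On the *translational block* $(p^{\mathcal B},v^{\mathcal B},z_3)$ it equals $\lambda\Lambda P_*\Lambda$, where
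$$\Lambda=\operatorname{diag}\Big(1,\frac\lambda n,\frac{\lambda^2}{n^2|g|}\Big),\qquad P_*=\begin{bmatrix}3&3&1\\3&5&2\\1&2&1\end{bmatrix}\succ0. \tag{7}$$

Finally, let $\hat R$ be a rotation nearest to $\hat Z^\top$ in the Frobenius norm, and set $\hat p=\hat R\hat p^{\mathcal B}$ and $\hat v=\hat R\hat v^{\mathcal B}$. As in [7], this reconstruction is algebraic and is not fed back. The observer stores one block of data at a time.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is an integer $n_0$ depending only on $\beta,\delta,\mu,\ell$, and a number $\lambda_0>0$ depending also on $|g|,\bar\sigma$, with the following property. If $0<\lambda\le\lambda_0$ and $0\le\varepsilon\le\lambda^{5/2}$, then for every $\hat x_0\in\mathbb R^{15}$ and $t\ge0$,*
$$\begin{aligned}\mathbb E|\hat p-p|^2&\lesssim\lambda\,\mathcal E(t),\\ \mathbb E|\hat v-v|^2+\mathbb E\|\hat R-R\|^2&\lesssim\lambda^3\mathcal E(t),\\ \mathbb E|\hat z_3-z_3|^2&\lesssim\lambda^5\mathcal E(t),\end{aligned}\tag{8}$$
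*where*
$$\mathcal E(t)=\sigma^2+\frac{\varepsilon^2}{\lambda^6}+\lambda^{-5}e^{-\lambda^3t/(12n)}|\hat x_0-x(0)|^2 .$$
*If $0<\varepsilon/\sigma\le\lambda_0^3$, the choice $\lambda=(\varepsilon/\sigma)^{1/3}$ is admissible. As $t\to\infty$, the mean-square errors are then at most constant multiples of the values in Table II.*

**Proof:** See Appendix C. ∎

**Table II.** Optimal orders of the mean-square errors.

| Position $p$ | Velocity $v$ | Attitude $R$ | Tilt $z_3=R^\top\mathbf e_3$ |
|---|---|---|---|
| $\sigma^{5/3}\varepsilon^{1/3}$ | $\sigma\varepsilon$ | $\sigma\varepsilon$ | $\sigma^{1/3}\varepsilon^{5/3}$ |

For $\sigma=\varepsilon=0$, Theorem 1 gives global exponential convergence. For fixed $\sigma$, all residual errors tend to zero as the IMU improves. No relation between $\sigma$ and $\mu$ is required, so the excitation may be much weaker than the noise.

### B. Structural Properties of the Innovation

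By (4) and independence, the innovation $S_j\hat\xi_j$ has zero mean at the true state when the IMU is exact. This would hold for any deterministic choice of $\mathcal P$. The difficulty is to keep a restoring force in every direction, on every admissible motion, without knowing the state. The instruments of Table I are chosen for this purpose.

**Lemma 1.** *Fix a block starting at $s$, and let $\Psi_k$ be the instruments computed from exact increments. There are diagonal matrices $\mathcal W_k$ with diagonal entries in $[\beta^{-2},2\beta^2]$ and the following property. For every $e\in\mathbb R^{15}$ there is $\zeta\in\mathbb R^{150}$, with $|\zeta|\lesssim|e|$, such that*
$$\Psi_k\zeta=\mathcal W_kC_k\Phi(k,s)Je\qquad\text{for every }k\text{ in the block}.$$

**Proof:** See Appendix A. ∎

The weights contain the unknown ranges to the landmarks. The observer does not need them, because only their positivity and their bounds are used.

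Write $N_j=S_jJ$, which is symmetric, and $\rho_j=S_j\xi(jn)$. The innovation is then $N_j(\hat x_j-x(jn))+\rho_j$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There are $n_0=n_0(\beta,\delta,\mu,\ell)$ and $\varepsilon_0\gtrsim1$ such that, for $\varepsilon\le\varepsilon_0$ and all $j$,*
$$\mathbb EN_j\succeq2I,\qquad \mathbb E\|N_j\|^2\lesssim1,$$
$$\mathbb E|\rho_j|^2\lesssim\sigma^2+\varepsilon^2,\qquad \mathbb E\big|\mathbb E[\rho_j\mid W]\big|\lesssim\varepsilon .$$

**Proof:** See Appendix B. ∎

### C. Optimality of the Error Rates

The next result applies to every estimator, including smoothers that know the noise law and use future data.

**Theorem 2.** *Suppose that $\kappa=1$ and that all noise components are independent Gaussians of variance $\sigma^2/3$, with $\sigma\le\bar\sigma$. There are $c,\lambda_1>0$, depending only on $|g|,\beta,\delta,\mu,\bar\sigma$, such that the following holds whenever $0<\varepsilon/\sigma\le\lambda_1^3$.*

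*Fix a motion in $\mathcal M(\beta,\delta,\mu)$, a time $t_*\ge0$, and one of the four quantities in Table II. There is a second motion, in $\mathcal M(2\beta,\delta,\mu/2)$, such that every estimator of that quantity at $t_*$ has mean-square error at least $c$ times the tabulated value on one of the two motions.*

**Proof:** See Appendix D. ∎

Theorem 1, applied to $\mathcal M(2\beta,\delta,\mu/2)$, covers both motions. Hence one observer attains all four orders simultaneously. In this regime, global convergence and ignorance of the noise law together cost at most a constant factor.

## V. Application: Inertial Navigation Using a Single Noisy Bearing

We compare (6) with the Kalman stage of [1]. Take a perfect IMU, $R\equiv I_3$, and
$$p(t)=\big(1,\cos(\pi t/2),\sin(\pi t/2)\big).$$
At each instant, the three vectors $R^\top\mathbf e_i$ are measured exactly, together with a noisy bearing $m_k$ of a landmark at the origin. The $m_k$ are independent unit vectors, rotationally symmetric about the true bearing. Their angular error has a fixed law on $[0,\pi/2)$, and its squared sine has mean $\gamma>0$.

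Condition (3) holds with $\delta=8$. Indeed, an error trajectory with zero output has no attitude component, so its position component is affine in time. It is parallel to $p(0)$ at two instants of the window, hence at all times. The same holds for $p(1)$, so it vanishes. Periodicity makes the bound uniform.

In sampled form, the Kalman stage of [1] propagates its estimate by (2) and its covariance by
$$P_{k+1}^-=\phi P_k\phi^\top+M_k .$$
It then performs a Kalman update with the bearing output $0=-\Pi_{m_k}p^{\mathcal B}$ and the three vector outputs. We take the output weight (inverse covariance) to be $Q_k=\operatorname{diag}(qI_3,Q_k')$.

**Proposition 1.** *For every constant $q>0$, every initial estimate and positive definite initial covariance, and all sequences $M_k\succeq0$ and $Q_k'\succ0$, even data-dependent ones, this filter satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T|\hat p_k^{\mathcal B}-p^{\mathcal B}(k)|^2\ge\frac{\gamma^3}{8}\qquad\text{almost surely}.$$

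**Proof:** See Appendix E. ∎

The bias of such filters is classical [9]. Proposition 1 shows that none of these tunings brings the error below a fixed level. On the same data, the residual mean-square position error of (6) is $O(\lambda)$, and can be made arbitrarily small.

**Remark 1.** Replacing $\Pi_m$ by another continuous matrix function $N(m)$, with $N+N^\top\succeq0$, cannot remove the bias for all noise laws. Suppose that $\mathbb E[N(m)]u=0$ for every true bearing $u$, both for exact data and when $m$ is replaced by a uniform direction with probability $1/2$. Then the average of $N$ over the sphere annihilates every $u$, and so is zero. This forces $N+N^\top\equiv0$, so the correction is not dissipative. This is the reason for combining different samples in (5).

## VI. Conclusion

For all eight modalities of [1], instruments computed from the IMU remove the error floor caused by noisy output matrices. On bounded, uniformly observable motions, the resulting observer converges globally. When the IMU noise is small relative to the aiding noise, it attains the optimal error orders.

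The optimality is only up to constants. The block length and the threshold $\lambda_0$ given by the proofs are conservative, and no numerical evaluation is reported. The analysis retains the observability hypothesis on the 15-dimensional model. It does not cover IMU biases, or motions that depend on the noise through feedback.

## Appendix

### A. Proof of Lemma 1

The three groups of columns in Table I are disjoint, so we choose the three parts of $\zeta$ separately. Put $\theta=Je$ and $\xi=\xi(s)$.

For an explicit measurement, $C\Phi\theta=H\Phi Je$, because the last coordinate of $\Phi\theta$ is zero. Take the coefficient vector $e$ and weight 1.

For a bearing at distance $\varrho\in[1/\beta,2\beta]$,
$$\frac\varrho\kappa\,C\Phi\theta=(H\Phi\xi)\times(H\Phi\theta)=\sum_{i<j}(\xi_i\theta_j-\xi_j\theta_i)\,h_i\times h_j .$$
The coefficients depend on neither the instant nor the landmark. The weight $\varrho/\kappa$ lies in $[\beta^{-2},2\beta^2]$.

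For GPS, denote the parts of $e$ by $e_p,e_v\in\mathbb R^3$ and $e_Z\in\mathbb R^{3\times3}$, and put
$$X=\big[\,e_Zp(s)-e_p,\ \ e_Zv(s)-e_v,\ \ e_ZR(s)\,\big]\in\mathbb R^{3\times5}.$$
The noise-free position and velocity readings at time $s+\tau$ are
$$p(s)+\tau v(s)+\tfrac12\tau^2g+R(s)(\Delta p+\Delta Rb),\qquad v(s)+\tau g+R(s)\Delta v .$$
Substituting them in Table I and using (2), the gravity terms cancel. The two residuals $C\Phi\theta$ become
$$\Delta R^\top X\begin{bmatrix}1\\ \tau\\ \Delta p+\Delta Rb\end{bmatrix}\qquad\text{and}\qquad\Delta R^\top X\begin{bmatrix}0\\1\\ \Delta v\end{bmatrix}.$$
Take the coefficient vector $\operatorname{vec}X$ and weight 1. In all three groups, Assumption 1 gives the bound on the coefficients.

### B. Proof of Lemma 2

*Choice of $n_0$.* There is an absolute constant $c_*>0$ such that every polynomial $f$ of degree at most two satisfies
$$\frac1{n_0}\sum_{i=0}^{n_0-1}f(i/n_0)^2\ge c_*\max_{[0,1]}f^2\qquad\text{for all }n_0\ge3. \tag{9}$$
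Indeed, the left sides are positive definite quadratic forms on a three-dimensional space, and they converge to the positive definite form $\int_0^1f^2$.

Let $c_0=c_0(\beta)$ bound $\|C_kJ\|$. Choose $n_0\ge3$ such that
$$\frac{\mu c_*n_0}{4\beta^{10}}\ge150(2\ell+1)c_0^2+3. \tag{10}$$

*IMU errors.* On a block, $\Phi$ and $\Phi^{-1}$ are bounded, because bounded $p$ and $v$ give bounded increments. Write $\hat\Phi=\Phi Y$. Then
$$dY=\varepsilon\sum_{i=1}^6G_i(t)Y\circ dW^i,\qquad Y(s)=I,$$
with bounded deterministic matrices $G_i$. The Itô drift matrix is $O(\varepsilon^2)$. For $\varepsilon\le1$, the Itô isometry and the inequalities of Doob and Grönwall give
$$\mathbb E\eta^2\lesssim\varepsilon^2,\qquad\|\mathbb E\hat\Phi-\Phi\|\lesssim\varepsilon^2, \tag{11}$$
where $\eta=\sup_{s\le t\le s+n}\|\hat\Phi(t,s)-\Phi(t,s)\|$. Table I gives $\|\hat\Psi_k-\Psi_k\|\lesssim\eta+\eta^2$. Also $\|\hat\phi\|\lesssim1$, since $\Delta\hat R$ is a rotation.

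*Moment bounds.* Condition on $W$. Then $\mathcal P$ is fixed, $\|\mathcal P_{kl}\|\le1$, and the factors $\hat D_k$ and $\hat D_l$ in each term of (5) are independent. We have $\|\hat D_kJ\|\lesssim\|\hat C_k\|$ and $\mathbb E\|\hat C_k-C_k\|^2\lesssim\sigma^2$. By (4),
$$\hat D_l\xi(s)=(\hat C_l-C_l)\xi(l)+\hat C_l(\hat\Phi-\Phi)(l,s)\,\xi(s).$$
This vector has conditional mean $O(\eta)$ and conditional second moment $O(\sigma^2+\eta^2)$. The sum (5) has a bounded number of terms, so the last three bounds of the lemma follow from (11).

*Positivity.* Fix $e$. Let $d_k=C_kJ\phi(k,s)e$, stack these vectors into $\mathbf d$, and put
$$M=\max_{0\le\tau\le n_0\delta}|(e^{\bar A\tau}\otimes I_3)e|\ge|e| .$$
Then $|d_k|\le c_0M$ and $|\mathbf d|\lesssim|e|$. Conditional independence gives
$$\mathbb E[e^\top N_je\mid W]\ge|\mathcal P\mathbf d|^2-\sum_{|k-l|\le\ell}d_k^\top\mathcal P_{kl}d_l-O(\eta)|e|^2. \tag{12}$$

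Since $\mathcal P\succeq0$, we have $2d_k^\top\mathcal P_{kl}d_l\le d_k^\top\mathcal P_{kk}d_k+d_l^\top\mathcal P_{ll}d_l$. Since $\operatorname{tr}\mathcal P\le150$, it follows that
$$\sum_{|k-l|\le\ell}d_k^\top\mathcal P_{kl}d_l\le150(2\ell+1)c_0^2M^2. \tag{13}$$

Let $\mathcal W=\operatorname{diag}(\mathcal W_k)$. By Lemma 1, $\mathcal W\mathbf d$ lies within $O(\eta+\eta^2)|e|$ of the range of $\mathcal P$. Therefore
$$\begin{aligned}\beta^{-2}|\mathbf d|^2&\le\langle\mathcal W\mathbf d,\mathcal P\mathbf d\rangle+\langle(I-\mathcal P)\mathcal W\mathbf d,\mathbf d\rangle\\&\le2\beta^2|\mathbf d|\,|\mathcal P\mathbf d|+O(\eta+\eta^2)|e|\,|\mathbf d|,\end{aligned}$$
which implies
$$|\mathcal P\mathbf d|^2\ge\frac{|\mathbf d|^2}{4\beta^8}-O(\eta+\eta^2)|e|^2. \tag{14}$$

The components of $(e^{\bar A\tau}\otimes I_3)e$ have degree at most two in $\tau$. Apply (3) on the $n_0$ windows of the block, use $\kappa\ge1/\beta$, and apply (9) to each component. This gives
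$$|\mathbf d|^2\ge\frac\mu{\beta^2}\sum_{i=0}^{n_0-1}|\phi(s+i\delta,s)e|^2\ge\frac{\mu c_*n_0}{\beta^2}M^2. \tag{15}$$
Combining (10)–(15) yields $\mathbb E[e^\top N_je]\ge(3-O(\varepsilon))|e|^2$, which is at least $2|e|^2$ for small $\varepsilon$.

### C. Proof of Theorem 1

Take $\lambda_0\le\min(1,\varepsilon_0,\bar\sigma^{-2})$. We decrease it finitely many times below. The implicit constants do not depend on $\lambda$.

*Step 1: Error dynamics.* Let $e_j=\hat x_j-x(jn)$. By (6),
$$e_{j+1}=\hat\phi\big(e_j-K(N_je_j+\rho_j)\big)+w_j,\qquad Jw_j=(\hat\Phi-\Phi)\xi(jn),$$
where the transitions are taken over block $j$.

Factor $K=LL^\top$ with $L=\bar L\otimes I_3$. Here $\bar L=\lambda^{1/2}\Lambda P_*^{1/2}$ on the translational block, and $\bar L=\lambda^{3/2}I_2$ on the heading block. Define
$$T_j=I_5\otimes R(jn),\qquad U_j=T_{j+1}(I_5\otimes\Delta\hat R^\top)T_j^\top,$$
$$A=L^{-1}(e^{\bar An}\otimes I_3)L,\qquad y_j=L^{-1}T_je_j .$$
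The orthogonal matrices $T_j$ and $U_j$ commute with $L$, $L^\top$ and $A$. Hence
$$y_{j+1}=AU_jy_j-AL^\top U_j(N_j'Ly_j+\rho_j')+L^{-1}w_j', \tag{16}$$
where $N_j'=T_jN_jT_j^\top$, $\rho_j'=T_j\rho_j$ and $w_j'=T_{j+1}w_j$.

Lemma 2 also holds for $N_j'$ and $\rho_j'$. By (11), both $U_j-I$ and $w_j'$ have mean $O(\varepsilon^2)$ and second moment $O(\varepsilon^2)$. The last $\ell$ instants of each block are unused, so $(U_j,N_j',\rho_j',w_j')$ is independent of $y_j$.

*Step 2: A matrix contraction inequality.* Let $B=L^\top L$. Let $\mathcal D$ equal $\lambda I$ on the translational block and $\lambda^3I$ on the heading block. Then
$$\|L\|^2\lesssim\lambda,\qquad\|L^{-1}\|^2\lesssim\lambda^{-5},\qquad L^{-1}L^{-\top}\preceq O(\lambda^{-6})\,\mathcal D. \tag{17}$$

Let $A_*$ be the $3\times3$ matrix with ones on its superdiagonal and zeros elsewhere. Direct multiplication gives
$$A_*P_*+P_*A_*^\top+P_*=P_*\mathbf e_1\mathbf e_1^\top P_* .$$
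Put $G=P_*^{-1/2}A_*P_*^{1/2}$. On the translational block, omitting the factor $\otimes I_3$, we have $A=e^{\lambda G}$ and
$$B\succeq\lambda P_*^{1/2}\mathbf e_1\mathbf e_1^\top P_*^{1/2}=\lambda(G+G^\top+I).$$
Thus $A(I-B)A^\top\preceq(1-\lambda+O(\lambda^2))I$ on that block. On the heading block, $A=I$ and $B=\lambda^3I$. For small $\lambda$ we obtain
$$A(I-B)A^\top\preceq I-\mathcal D/2. \tag{18}$$

Let $X_j=L^\top(\mathbb EN_j')L$. Lemma 2 and (17) give $2B\preceq X_j\preceq I$ for small $\lambda$. Hence $(I-X_j)^2\preceq I-X_j\preceq I-2B$.

The mean $F_j$ of the coefficient of $y_j$ in (16) satisfies
$$\|F_j-A(I-X_j)\|\lesssim\varepsilon^2+\lambda\varepsilon\lesssim\lambda^{7/2}.$$
Since $\mathcal D\succeq\lambda^3I$, (18) gives, for small $\lambda$,
$$F_jF_j^\top\preceq I-\Theta,\qquad\Theta:=\mathcal D/3+ABA^\top\succeq\frac{\lambda^3}3I. \tag{19}$$

*Step 3: The mean.* The matrix $U_j$ depends only on $W$, so Lemma 2 gives $|\mathbb E[U_j\rho_j']|\lesssim\varepsilon$. Therefore
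$$|\mathbb Ey_{j+1}-F_j\mathbb Ey_j|\lesssim\lambda^{1/2}\varepsilon+\lambda^{-5/2}\varepsilon^2\lesssim\varepsilon .$$
By (19), $\|F_j\|\le1-\lambda^3/6$. It follows that
$$|\mathbb Ey_j|\le(1-\lambda^3/6)^j|y_0|+O(\varepsilon/\lambda^3). \tag{20}$$

*Step 4: The covariance.* Put $\mathcal E_\infty=\sigma^2+\varepsilon^2/\lambda^6$. Given $y_j=y$, the vector $y_{j+1}-Ay$ is the sum of
$$A(U_j-I)y,\qquad-AL^\top U_j(N_j'Ly+\rho_j'),\qquad L^{-1}w_j' .$$
Its covariance is at most three times the sum of their second-moment matrices. For a deterministic matrix $M$ and a random vector $u$, we have $\mathbb E[Muu^\top M^\top]\preceq\mathbb E|u|^2MM^\top$. The three second-moment matrices are therefore bounded by constant multiples of
$$\varepsilon^2|y|^2I,\qquad(\lambda|y|^2+\sigma^2+\varepsilon^2)ABA^\top,\qquad\varepsilon^2\lambda^{-6}\mathcal D .$$
Note that $\varepsilon^2I\preceq\lambda^2\mathcal D$. With $\Sigma_j=\operatorname{Cov}(y_j)$, the law of total covariance gives, for some $c_1\lesssim1$,
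$$\Sigma_{j+1}\preceq F_j\Sigma_jF_j^\top+c_1\big(\lambda\,\mathbb E|y_j|^2+\mathcal E_\infty\big)\Theta. \tag{21}$$

Let $\alpha_j=c_2\big(\mathcal E_\infty+(1-\lambda^3/12)^j|y_0|^2\big)$. By (20), we can choose $c_2\lesssim1$ so that
$$c_1\big(|\mathbb Ey_j|^2+\mathcal E_\infty\big)\le\alpha_j/4\qquad\text{for all }j.$$
Require also $15c_1\lambda_0\le1/2$.

We have $\Sigma_0=0$. If $\Sigma_j\preceq\alpha_jI$, then $\mathbb E|y_j|^2\le15\alpha_j+|\mathbb Ey_j|^2$, and (19) and (21) give
$$\Sigma_{j+1}\preceq\alpha_j(I-\Theta)+\tfrac34\alpha_j\Theta\preceq\alpha_j(1-\lambda^3/12)I\preceq\alpha_{j+1}I .$$
By induction, (17) and (20), we obtain $\mathbb E|y_j|^2\lesssim\mathcal E(t)$ for $jn\le t<(j+1)n$.

*Step 5: The physical errors.* The rows of $\bar L$ corresponding to $p^{\mathcal B},v^{\mathcal B},z_1,z_2,z_3$ have squared norms of order $\lambda,\lambda^3,\lambda^3,\lambda^3,\lambda^5$. The mean-square errors of these components at time $jn$ are thus bounded by the same powers of $\lambda$ times $\mathcal E(t)$, up to constants.

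Within a block, (2) adds to each error only bounded multiples of errors of higher order in $\lambda$, and an IMU term of mean square $O(\varepsilon^2)\lesssim\lambda^6\mathcal E(t)$. The bounds therefore hold at all times.

Since $\hat R$ is a nearest rotation, $\|\hat R-R\|_F\le2\|\hat Z-Z\|_F$. Moreover,
$$|\hat p-p|\le|\hat p^{\mathcal B}-p^{\mathcal B}|+\beta\|\hat R-R\|,$$
and likewise for $v$. This proves (8).

Finally, let $\lambda=(\varepsilon/\sigma)^{1/3}\le\lambda_0$. Then $\varepsilon=\sigma\lambda^3\le\lambda^{5/2}$ and $\mathcal E_\infty=2\sigma^2$, which gives Table II.

### D. Proof of Theorem 2

Put $\lambda=(\varepsilon/\sigma)^{1/3}$. Fix a smooth function $\chi$, supported in $[-1,1]$, with $\chi(0)=\chi'(0)=\chi''(0)=1$. For a unit vector $u$, a duration $T\ge1$ and an amplitude $\alpha\in(0,1]$, define
$$\vartheta(t)=\alpha\chi''\Big(\frac{t-t_*}T\Big),\qquad \Gamma=e^{\vartheta[u]_\times},\qquad y(t)=-\alpha T^2\chi\Big(\frac{t-t_*}T\Big)\,u\times g .$$
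The second motion is $R'=\Gamma R$, $p'=\Gamma p+y$, with $v'=\Gamma v+\dot\Gamma p+\dot y$. By (1), its inputs satisfy
$$\omega'-\omega=\dot\vartheta R^\top u,\qquad R'(a'-a)=(\Gamma-I-\vartheta[u]_\times)g+2\dot\Gamma v+\ddot\Gamma p. \tag{22}$$

The two motions differ only on a bounded interval. By the Cameron–Martin formula, the Kullback–Leibler divergence between the laws of their data is
$$\mathrm{KL}=\frac1{2\varepsilon^2}\int\big(|\omega'-\omega|^2+|a'-a|^2\big)dt+\frac3{2\sigma^2}\sum|m^{\circ\prime}-m^\circ|^2 .$$
Under Assumption 1, each $m^\circ$ is a Lipschitz function of $(p,v,R)$ near the given motion. In both cases below, take $\alpha^2=c_3\varepsilon^2T$ with a small constant $c_3\le1$.

*Attitude.* Take $u=\mathbf e_3$ and $T=\lambda^{-3}$. Then $y=0$, the gravity term in (22) vanishes, and the states differ by $O(\alpha)$. Thus
$$\mathrm{KL}\lesssim\frac{\alpha^2}{T\varepsilon^2}+\frac{T\alpha^2}{\sigma^2}=2c_3 .$$
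At $t_*$ we have $\|R'-R\|^2\gtrsim\alpha^2=c_3\sigma\varepsilon$.

*Position, velocity and tilt.* Take $u=\mathbf e_1$ and $T=\lambda^{-1}$. The gravity term in (22) is $O(\alpha^2)$, and the states differ by $O(\alpha T^2)$. Thus
$$\mathrm{KL}\lesssim\frac{\alpha^2}{T\varepsilon^2}+\frac{T\alpha^4}{\varepsilon^2}+\frac{T^5\alpha^2}{\sigma^2}=2c_3+c_3^2\sigma\varepsilon\lesssim c_3 .$$
At $t_*$,
$$|p'-p|\ge|g|\alpha T^2-O(\alpha),\qquad|v'-v|\ge|g|\alpha T-O(\alpha),\qquad|z_3'-z_3|\gtrsim\alpha .$$
For small $\lambda$, the squares of these distances are at least constant multiples of $c_3\sigma^2\lambda$, $c_3\sigma^2\lambda^3$ and $c_3\sigma^2\lambda^5$. These are the orders in Table II.

In both cases the states differ uniformly by $O(\sigma\lambda^{1/2})$. So do the matrices $C_k^\circ$ and, on windows of length $\delta$, the matrices $\phi$. For small $\lambda_1$, the second motion therefore belongs to $\mathcal M(2\beta,\delta,\mu/2)$.

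Choose $c_3$ so that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the two laws $\mathbb P,\mathbb P'$ are at total variation distance at most $1/2$. Let $f,f'$ be the two values of the quantity to be estimated. Every estimator $\hat f$ satisfies
$$\mathbb E|\hat f-f|^2+\mathbb E'|\hat f-f'|^2\ge\frac{|f-f'|^2}2\int\min(d\mathbb P,d\mathbb P')\ge\frac{|f-f'|^2}4,$$
with the operator norm in the case of the attitude. This proves the theorem.

### E. Proof of Proposition 1

Let $e_k^-$ and $e_k$ be the estimation errors before and after update $k$, and let $Y_k^-$ and $Y_k$ be the inverse covariances. Let $\mathsf C_k$ be the output matrix of the filter. Its residual at the true state is $\mathsf r_k=(-\Pi_{m_k}p(k),0)$. In information form,
$$Y_k=Y_k^-+\mathsf C_k^\top Q_k\mathsf C_k,\qquad Y_ke_k=Y_k^-e_k^--\mathsf C_k^\top Q_k\mathsf r_k,\qquad e_{k+1}^-=\phi e_k .$$

Multiply the second identity by $2e_k^\top$, and use $2e_k^\top Y_k^-e_k^-\le e_k^\top Y_ke_k+(e_k^-)^\top Y_k^-e_k^-$. With $\tilde p_k$ the position part of $e_k$, this gives
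$$e_k^\top Y_ke_k-(e_k^-)^\top Y_k^-e_k^-\le2q\,|\Pi_{m_k}p(k)|\,|\tilde p_k| .$$

Fix $T$. Put $\Delta_k=Y_k-\phi^\top Y_{k+1}^-\phi$ for $k<T$, and $\Delta_T=Y_T$. These matrices are positive semidefinite because $M_k\succeq0$. The position shift $\theta=(\mathbf e_1,0,0,0,0)$ satisfies $\phi\theta=\theta$. Telescoping over $1\le k\le T$ gives
$$\begin{aligned}\sum\theta^\top\Delta_ke_k&=O(1)-q\sum\mathbf e_1^\top\Pi_{m_k}p(k),\\ \sum\theta^\top\Delta_k\theta&\le O(1)+qT,\\ \sum e_k^\top\Delta_ke_k&\le O(1)+2q\sum|\Pi_{m_k}p(k)|\,|\tilde p_k|,\end{aligned}$$
where the $O(1)$ terms depend only on the initial data. By the Cauchy–Schwarz inequality, the square of the first sum is at most the product of the other two.

Rotational symmetry gives $\mathbb E[\Pi_{m_k}]p(k)=\gamma p(k)$. By the strong law of large numbers, the time averages of $\mathbf e_1^\top\Pi_{m_k}p(k)$ and $|\Pi_{m_k}p(k)|^2$ converge almost surely to $\gamma$ and $2\gamma$. Dividing by $q^2T^2$ and applying Cauchy–Schwarz once more, we obtain
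$$\gamma^2\le2\sqrt{2\gamma}\,\Big(\liminf_{T\to\infty}\frac1T\sum_{k=1}^T|\tilde p_k|^2\Big)^{1/2},$$
which is the stated bound.
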